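# How much can update-proportional noise cancel out? Minimax rates for federated aggregation under relative local privacy

Claude

*Autonomous unpublished manuscript*

**Keywords:** Federated learning; Adaptive perturbation; Local privacy; Relative sensitivity; Minimax lower bound

## Abstract

Adaptive perturbation masks each update in federated learning (FL) with noise proportional to its norm. It relies on the central limit theorem (CLT) to reduce the relative squared error of an average over $K$ clients to order $1/K$. We determine how much of this cancellation survives a formal privacy requirement. Clients share no secrets, and each must make updates in $\mathbb R^d$, $d\ge2$, that differ by a relative amount $\eta\le1$ indistinguishable in the sense of $\epsilon$-differential privacy. Put $\alpha=\epsilon/\ln(1+\eta)$ and $D=d^2/(1+\eta^2d)$, and let $K\ge D$. Up to constants depending only on $\alpha$, the minimax squared error relative to the mean squared update norm is $D/K$ for $\alpha>2$, $(D/K)\ln(eK/D)$ for $\alpha=2$, and $(D/K)^{2/(4-\alpha)}$ for $\alpha<2$. The lower bound allows any noise, any aggregation rule and any number of rounds. One message per client attains it, with no prior bound on the updates. More generally, we find the minimax rate for every profile of client-specific budgets whose values of $\alpha$ lie in a fixed compact subset of $(0,\infty)$. For fixed $\eta$, the rates persist under $(\epsilon,\delta)$-privacy when $\delta$ is at most a small multiple of $1/K$.

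## 1. Introduction

In FL, a server trains a model by repeatedly averaging updates computed on client devices. These updates leak information, so clients perturb them before uploading. Standard differential privacy (DP) calibrates the perturbation to a clipping bound, which is hard to choose because updates shrink during training.

Liu et al. [1] proposed an alternative for small devices that cannot communicate with one another. Each client adds noise whose norm is $c$ times that of its update, and filters the noise by direction. By the CLT, most of the noise cancels at the server. They evaluated privacy against specific attacks. As future work, they asked for a noise tolerance bound when every client has its own budget, and suggested using the generalized CLT.

Hendrikx et al. [2] later supplied a formal notion suited to such noise, in which one hides changes of size $\eta\|v\|$ in an update $v$. We ask how much cancellation *any* scheme can achieve under this requirement. The answer is governed by $\alpha=\epsilon/\ln(1+\eta)$, the privacy loss allowed per factor $e$ in the norm of the update.

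We make three **contributions**. They concern clients that share no secrets, with $d\ge2$, $\eta\le1$, and all values of $\alpha$ in a fixed compact subset of $(0,\infty)$.

- We prove a lower bound for all interactive protocols. It shows that the CLT rate $1/K$ is unattainable when all clients have $\alpha\le2$. A version with a possibly smaller dimension factor holds for approximate DP with small $\delta$.
- We give a one-message scheme that matches the pure DP bound up to constants, uniformly in $K$, $d$ and $\eta$. For a common budget its error vanishes as $K$ grows, even when $\alpha\le1$, where averaging private scale-equivariant messages does not converge.
- Both bounds hold for client-specific budgets, which answers the question of [1] in this privacy model. For example, up to order $D=d^2/(1+\eta^2d)$ clients with a fixed $\alpha<2$ can join clients with a fixed $\alpha>2$ without changing the rate.

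Section 2 reviews earlier work, and Section 3 defines the problem. The scheme appears in Section 4 and the results in Section 5. Section 6 concludes, and the appendices contain the proofs.

We use the following **notation**:

- $\|\cdot\|$ is the Euclidean norm, $e_1$ is the first coordinate vector, and $x_+=\max\{x,0\}$.
- Client $k$ holds $v_k\in\mathbb R^d$. We write $\bar v=\frac1K\sum_kv_k$ and $s_q=(\frac1K\sum_k\|v_k\|^q)^{1/q}$.
- The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on the parameters $\alpha_-,\alpha_+,q$ of Section 5.1, unless stated otherwise.

## 2. Preliminary and related work

### 2.1. Adaptive perturbation

Without its filter, the scheme of [1, Section 4.2.1] uploads $v_k+c\|v_k\|Y_k$, where the $Y_k$ are independent uniform unit vectors. The average $\hat v$ of the uploads satisfies

$$\mathbb E\|\hat v-\bar v\|^2=\frac{c^2}{K}\,s_2^2. \tag{1}$$

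Thus the error scales with the updates and decays with $K$. However, distinct updates produce uploads on distinct spheres. Their laws are mutually singular, with or without the filter, so a formal guarantee needs different noise.

### 2.2. Privacy with data-dependent noise

**Relative and smooth sensitivity.** The closest work is the Relative Gaussian Mechanism [2]. Its Rényi privacy bound has a floor of order $\eta^2d$ that more noise does not remove. Polynomial tails are a familiar feature of pure DP with data-dependent noise scales [3,4]. In particular, the scalar PolyPlace mechanism [5] has tail index equal to the budget divided by a smoothness parameter, and finite variance when this ratio exceeds 2. Noise on a logarithmic scale is used in [6,7]. These works study releases by a single data holder. The role of the number 2 for the variance of one release is therefore known. Our results concern the best use of $K$ clients, including biased, nonlinear and interactive methods.

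**Local mean estimation.** Under ordinary local DP with a known bound on the $q$th moment, the squared error has order $K^{-(q-1)/q}$ [9]. Optimal randomizers for unit vectors appear in [9–11], and [10] privatizes the direction and a bounded magnitude separately. Client-specific budgets [12] and instance-dependent error [13] have been studied on bounded domains. Our constraint is a form of metric privacy [8] on an unbounded domain, and our exponents interpolate between that of [9] and that of the CLT.

### 2.3. Proof techniques

Our lower bound uses the van Trees method [14], applied to local DP in [15], and the standard product structure of transcripts (see, e.g., [16]). Hiding a few large values among many small ones is also standard [9]. We spread these values over many scales, with weights adapted to each budget. Our aggregation rule borrows hard thresholding from [17], and its analysis uses the Hoffmann-Jørgensen argument [18].

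## 3. Problem setup

### 3.1. Threat model

The server is honest but curious and sees all messages. A *protocol* has finitely many steps. At each step the transcript so far selects a speaker, either a client or the server. The speaker publishes a message computed from the transcript, its own input and its own random seed. Seeds are independent, and all spaces are standard Borel. The last message is the server's estimate $\hat v$. Secure aggregation and anonymous shuffling are outside this model.

Call $v$ and $v'$ *adjacent* if $\|v-v'\|\le\eta\min\{\|v\|,\|v'\|\}$.

**Definition 1.** A protocol is *relatively private* with parameters $(\epsilon_1,\dots,\epsilon_K;\delta)$ if the following holds. Whenever two inputs differ only in replacing $v_k$ by an adjacent vector, the laws $P,P'$ of the transcript satisfy $P(E)\le e^{\epsilon_k}P'(E)+\delta$ for all events $E$.

This is exactly what is needed to give client $k$ an $(\epsilon_k,\delta)$-DP guarantee for every update rule with relative sensitivity $\eta$ and no absolute term, in the sense of [2].

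### 3.2. Design goals

- **Privacy.** The protocol should satisfy Definition 1.
- **Utility.** As in (1), the error should scale with the updates. We measure it by
$$R=\sup_{(v_1,\dots,v_K)\ne0}\frac{\mathbb E\|\hat v-\bar v\|^2}{s_q^2}.$$
Let $R^*_\delta$ be the infimum of $R$ over relatively private protocols. The case $q=2$ corresponds to (1).
- **Efficiency.** Each client should send one message of $O(d)$ numbers. The lower bound does not assume this.

Ordinary pure local DP makes this problem trivial. If $R<\infty$, the output on $(tv_1,\dots,tv_K)$ tends to zero in probability as $t\to0$. A likelihood ratio bounded over all inputs then forces $\hat v=0$ on every input.

## 4. Our approach

### 4.1. Overview

A small update must occasionally produce a message that looks like a large one. In our scheme these messages are decoys, with uniformly random directions. The direction is informative only when the reported magnitude is close to the true one, and in that range the density of the log-magnitude is flat. Consequently the magnitude tails can use the entire budget. This matters because splitting the budget would worsen the exponent of $K$. The benefit of avoiding such a split was noted in the scalar setting in [5].

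### 4.2. The perturbation scheme

Let $\alpha_k=\epsilon_k/\ln(1+\eta)$, and let $\alpha_->0$ be a lower bound on all $\alpha_k$.

#### 4.2.1. Random scaling

Define a probability density $f_k$, a window $\psi$ and a constant $\gamma_k$ by

$$f_k(s)=\frac{e^{-\alpha_k(|s|-2)_+}}{4+2/\alpha_k},\qquad \psi(s)=(1-|s|)_+,\qquad \gamma_k^{-1}=\int\psi(s)e^sf_k(s)\,ds.$$

#### 4.2.2. Direction filtering

Let $\sigma$ be the uniform law on the unit sphere. Put

$$a=\min\{1/4,\alpha_-/15\},\qquad h(t)=a(t+\eta\operatorname{sgn}t),\qquad m=\int y_1h(y_1)\,d\sigma(y).$$

The function $h$ is odd, and $|h|\le2a\le1/2$ on $[-1,1]$. It defines a soft version of the filter in [1], closely related to hemisphere sampling [9].

#### 4.2.3. Aggregation across scales

The server writes the average of the uploads as an integral over magnitudes. It discards the magnitudes at which the integrand is small. The threshold uses the number $p(D)$ from (3) below and a constant $C_0$ fixed in Appendix C. Neither depends on the updates.

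**Algorithm 1.**

1. If $v_k=0$, client $k$ sends $N_k=0$ and $Y_k\sim\sigma$. Otherwise it writes $v_k=r_ku_k$ with $r_k=\|v_k\|$ and performs steps 2 and 3.
2. The client draws $S_k\sim f_k$ and sends $N_k=\gamma_kr_ke^{S_k}$.
3. The client draws vectors $y\sim\sigma$, accepting each with probability $\frac23[1+\psi(S_k)h(\langle y,u_k\rangle)]$. It sends the first accepted vector as $Y_k$.
4. If $K<D$, the server outputs $0$. Otherwise it outputs
$$\hat v=\int_0^\infty G(b)\,\mathbf 1\{\|G(b)\|>C_0\,p(D)\}\,db,\qquad G(b)=\frac1{mK}\sum_kY_k\mathbf 1\{N_k>b\}.$$

Step 3 takes $3/2$ draws on average. Since $G$ is a step function, step 4 takes $O(Kd+K\log K)$ operations.

## 5. Theoretical analysis

### 5.1. Assumptions

The following assumptions hold in all results.

**Assumption 1.** We have $d\ge2$, $0<\eta\le1$ and $2\le q<\infty$.

**Assumption 2.** We have $0<\alpha_-\le\alpha_k\le\alpha_+<\infty$ for every $k$.

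### 5.2. Cancellation analysis

We begin with plain averaging. The first result is a short consequence of the heavy tails discussed in Section 2.2.

**Theorem 1.** *Let $\mathcal M$ be a randomizer from $\mathbb R^d$ to $\mathbb R^d$ that is relatively private with $\delta=0$ and $\epsilon=\alpha\ln(1+\eta)$. Suppose it is scale-equivariant: $\mathcal M(tv)$ has the law of $t\mathcal M(v)$ for all $t>0$. Fix $v\neq0$ such that $\mathcal M(v)$ is not almost surely zero, and let $X_1,X_2,\dots$ be independent copies of $\mathcal M(v)$. There is $c'>0$, depending on $\mathcal M$ and $v$, such that for all large $K$,*

$$\mathbb P\Big(\Big\|\frac1K\sum_{k\le K}X_k-v\Big\|>c'K^{1/\alpha-1}\Big)\ge\frac18.$$

The proof is in Appendix A.

To state the optimal rate, let $P_\alpha$ satisfy $\mathbb P(P_\alpha>t)=t^{-\alpha}$ for $t\ge1$. For $x\ge0$, set

$$\Phi_\alpha(x)=\mathbb E\min\{xP_\alpha,1\}^2=\int_0^12t\min\{1,x/t\}^\alpha\,dt.$$

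For $0<x\le1$ this equals $(2x^\alpha-\alpha x^2)/(2-\alpha)$ if $\alpha\ne2$, and $x^2(1+2\ln(1/x))$ if $\alpha=2$. Define

$$V(p)=\max\Big\{\frac1K\sum_k\Phi_{\alpha_k}(x_k):\ x_k\ge0,\ \frac1K\sum_kx_k^q\le p\Big\}. \tag{2}$$

Each map $z\mapsto\Phi_\alpha(z^{1/q})$ is concave, so $V$ is concave. Also $V(0)=0$ and $V(1)=1$. Hence $V(p)\ge p$ on $[0,1]$, and $p/V(p)$ is nondecreasing. For every $\Delta>0$ there is therefore a unique $p=p(\Delta)\in(0,1]$ with

$$p^2=\min\{1,\Delta/K\}\,V(p). \tag{3}$$

Recall that $D=d^2/(1+\eta^2d)$, so $1\le D\le d/\eta^2$.

**Theorem 2 (lower bound).** *We have $R_0^*\gtrsim p(D)^{2-2/q}$. Moreover, there is $c_0=c_0(\alpha_-,\alpha_+)>0$ such that $R_\delta^*\gtrsim p(d)^{2-2/q}$ whenever $0<\delta\le c_0\eta/K$.*

The proof is in Appendix B.

**Theorem 3 (upper bound).** *Algorithm 1 is relatively private with $\delta=0$, and its risk satisfies $R\lesssim p(D)^{2-2/q}$. Consequently,*

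$$R_0^*\asymp p(D)^{2-2/q}.$$

The proof is in Appendix C.

**Remark 1.** Since $p/V(p)$ is nondecreasing, (3) gives $p(D)\le\eta^{-2}p(d)$. For fixed $\eta$, allowing $\delta\le c_0\eta/K$ thus improves the risk by at most a constant factor.

**The common budget case.** Here all $\alpha_k$ equal $\alpha$.

**Corollary 1.** *For $K\ge D$, with constants depending only on $\alpha$ and $q$,*

$$R_0^*\asymp\begin{cases}(D/K)^{(2q-2)/(2q-\alpha)},&\alpha<2,\\ (D/K)\ln(eK/D),&\alpha=2,\\ D/K,&\alpha>2.\end{cases}$$

**Remark 2.** The transition is at $\alpha=2$ for every finite $q\ge2$. For $q=2$ and $\alpha=1$, the optimal error is of order $K^{-2/3}$, whereas the average in Theorem 1 does not converge.

**Remark 3.** A heuristic explains the exponent for $q=2$. Let most updates have norm 1, and let a fraction $p$ have norm $p^{-1/2}$. The latter move $\bar v$ by $\sqrt p$ while $s_2$ stays bounded. Privacy forces each small update to imitate a large one with probability about $p^{\alpha/2}$. The resulting fluctuation $\sqrt{Kp^{\alpha/2}}$ hides the $Kp$ large updates when $p\lesssim K^{-2/(4-\alpha)}$.

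**Corollary 2.** *Consider randomizers that are relatively private with $\delta=0$, and that satisfy $\mathbb E\mathcal M(v)=v$ and $\mathbb E\|\mathcal M(v)-v\|^2\le c^2\|v\|^2$ for all $v$. If $\alpha\le2$, none has finite $c$. If $2<\alpha\le\alpha_+$, the infimum of $c^2$ is $\asymp D/(\alpha-2)$.*

This identifies the noise ratio $c$ at which a guarantee of the form (1) can be made private.

**The mixed budget case.** Equation (3) covers every profile. For two groups it gives the following formula.

**Corollary 3.** *Let $q=2$ and $K\ge D$. Suppose $K_1$ clients have $\alpha_k=\alpha<2$ and the others have $\alpha_k=\alpha'>2$. With constants depending only on $\alpha$ and $\alpha'$,*

$$R_0^*\asymp\frac DK\max\Big\{1,\frac{K_1}D\Big\}^{(2-\alpha)/(4-\alpha)}.$$

### 5.3. Consequences for training

**Corollary 4.** *Let $q=2$, $\delta=0$ and $F=\frac1K\sum_kF_k$, with minimum value $F^*$.*

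*(i) Let $F_k(w)=\frac12\|w-v_k\|^2$. For every training protocol whose entire transcript is relatively private in the $v_k$, there is a nonzero input on which its output satisfies $\mathbb EF(\hat w)-F^*\gtrsim p(D)F(0)$.*

*(ii) Let $F$ be $L$-smooth and $\mu$-strongly convex, and suppose $\frac1K\sum_k\|\nabla F_k\|^2\le\beta^2\|\nabla F\|^2$ everywhere. In each round, apply Algorithm 1 to $v_k=\nabla F_k(w^T)$, spending the budgets afresh, and set $w^{T+1}=w^T-\hat v/L$. If $\beta^2p(D)$ is below a sufficiently small constant, then*

$$\mathbb EF(w^T)-F^*\le\Big(1-\frac\mu{2L}\Big)^T\big(F(w^0)-F^*\big).$$

*For a common $\alpha<2$, it suffices that $K\ge C(\alpha)D\beta^{4-\alpha}$.*

The four corollaries are proved in Appendix D.

## 6. Conclusion and future work

Under pure relative local privacy with a common budget, the cancellation rate $1/K$ sought in [1] is achievable exactly when $\epsilon>2\ln(1+\eta)$. At and below this threshold, and for mixed budgets, equation (3) gives the optimal rate.

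Our constants are not optimized and are not uniform as $\alpha_-\to0$ or $\alpha_+\to\infty$. We have not evaluated the scheme experimentally. The sharp dependence on $\eta$ under approximate DP also remains open.

## Appendix A. Proof of Theorem 1

Let $Q_v$ be the output law when a client with budget $\epsilon$ holds $v$. If $v$ and $v'$ are joined by $\ell$ adjacent steps, iterating Definition 1 gives

$$Q_{v'}(E)\le e^{\ell\epsilon}\big(Q_v(E)+\delta/\epsilon\big). \tag{A.1}$$

For $t\ge1$, the vectors $v$ and $tv$ are joined by $\lceil\ln t/\ln(1+\eta)\rceil$ steps, and then $e^{\ell\epsilon}\le e^\epsilon t^\alpha$.

Choose $\rho>0$ with $\mathbb P(\|X_1\|>\rho)>0$. Equivariance and (A.1) give

$$\mathbb P(\|X_1\|>\rho)=\mathbb P(\|\mathcal M(tv)\|>t\rho)\le e^\epsilon t^\alpha\,\mathbb P(\|X_1\|>t\rho).$$

Let $X_k'$ be further independent copies. For some $c_1>0$ and all large $t$,

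$$\mathbb P(\|X_1-X_1'\|>t)\ge\mathbb P(\|X_1\|>2t)\,\mathbb P(\|X_1'\|\le t)\ge c_1t^{-\alpha}.$$

Take $t=(c_1K)^{1/\alpha}$. Then $\max_{k\le K}\|X_k-X_k'\|>t$ with probability at least $1-1/e$.

Lévy's inequality [18, Proposition 2.3] states that independent symmetric vectors $\zeta_k$ satisfy $\mathbb P(\max_k\|\zeta_k\|>t)\le2\mathbb P(\|\sum_k\zeta_k\|>t)$. Apply it to $\zeta_k=X_k-X_k'$. The triangle inequality then gives $\mathbb P(\|\sum_kX_k-Kv\|>t/2)\ge(1-1/e)/4>1/8$. ∎

## Appendix B. Proof of Theorem 2

Fix a private protocol with risk $R<\infty$ and transcript $\tau$. Put $\Delta=D$ if $\delta=0$ and $\Delta=d$ otherwise, and let $p=p(\Delta)$. Set $\Lambda=4^{\alpha_+}$ and $c_0=\alpha_-\ln2/(2\Lambda)$. Since $\eta\ln2\le\ln(1+\eta)\le\eta$,

$$\delta/\epsilon_k\le1/(2\Lambda K),\qquad \epsilon_k\le\alpha_+\eta. \tag{B.1}$$

We use two basic facts. First, (A.1) remains true after averaging over the other clients' inputs, if these are independent of $v_k$. Second, if the parties' private variables are independent, they remain independent given $\tau$. This follows by induction: given the past, each message is a function of one party's variables, so conditioning on it changes only that party's factor in the product law.

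**Step 1: a baseline bound.** Let the $v_k$ be independent and uniform on $\{e_1,2e_1\}$. Fix $k$. A chain between the two values has $e^{\ell\epsilon_k}\le\Lambda$. By (A.1) and (B.1), every event $E$ satisfies

$$Q_{e_1}(E)+Q_{2e_1}(E^c)\ge1/\Lambda-\delta/\epsilon_k\ge1/(2\Lambda).$$

Every test for $v_k$ thus errs with probability at least $1/(4\Lambda)$. Rounding the posterior mean gives a test, so $\mathbb E\|v_k-\mathbb E[v_k\mid\tau]\|^2\ge1/(16\Lambda)$. Conditional variances add by independence given $\tau$, and $s_q\le2$. Therefore

$$R\ge1/(64\Lambda K). \tag{B.2}$$

**Step 2: a prior over many scales.** Let $x_1,\dots,x_K$ attain $V(p)$. We may take $x_k\le1$, because $\Phi_\alpha=1$ on $[1,\infty)$. Put

$$\lambda=\frac{(1-2^{-\alpha_-})\,p}{2V(p)}\le\frac12.$$

For $x_k>0$, and for every integer $j\ge0$ with $2^jx_k\le1$, define

$$b_{kj}=2^jx_k,\qquad \pi_{kj}=\lambda b_{kj}2^{-\alpha_kj},\qquad W_k=\sum_j\pi_{kj}b_{kj}.$$

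If $x_k=0$, there are no levels $j$ and $W_k=0$. Since $p\le V(p)$ and $b_{kj}\le1$, we have $\sum_j\pi_{kj}\le1/2$.

Write $\Phi_\alpha(x)=x^2+\int_x^12t(x/t)^\alpha dt$. Bounding the integral above on the intervals $[b_{kj},2b_{kj}]$, and below on the intervals $[b_{kj}/2,b_{kj}]$ with $j\ge1$, gives

$$\tfrac34W_k\le\lambda\Phi_{\alpha_k}(x_k)\le4W_k.$$

Hence $W:=\frac1K\sum_kW_k\asymp\lambda V(p)\asymp p$.

Let $n=d-1$, and let $\theta,\xi_1,\dots,\xi_K$ be independent standard Gaussian vectors in $\mathbb R^n$. Independently, client $k$ selects level $j$ with probability $\pi_{kj}$. It is then called *active* and holds

$$v_{kj}(\xi_k)=b_{kj}\big(1,(\theta+\xi_k)/\sqrt n\big).$$

With the remaining probability it holds $x_ke_1$. Let $I_k$ indicate that it is active.

Some $x_k$ is positive, so the input is nonzero. Since $b_{kj}^q\le b_{kj}$ and $\mathbb E(1+\|\theta+\xi_k\|^2/n)^{q/2}\lesssim1$, we have $\mathbb Es_q^q\lesssim p+W\lesssim p$. By Jensen's inequality,

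$$\mathbb Es_q^2\lesssim p^{2/q}. \tag{B.3}$$

**Step 3: reduction to single clients.** Put $A_k=\mathbb E[I_k\xi_k\mid\tau,\theta]$. We claim that every square-integrable estimator $\hat\theta(\tau)$ satisfies

$$\mathbb E\|\hat\theta-\theta\|^2\ge\frac{n^2}{n+\sum_k\mathbb E\|A_k\|^2}. \tag{B.4}$$

Let $Z=\sum_kI_k\xi_k-\theta$ and $M=1+\sum_kI_k$. Condition on the levels, the inputs and the seeds, which together determine $\hat\theta$. Then $\theta$ is Gaussian with mean $\tilde\theta=M^{-1}\sum_kI_k(\theta+\xi_k)$ and covariance $M^{-1}$ times the identity. Moreover, $Z=M(\tilde\theta-\theta)$. It follows that

$$n=\mathbb E\langle\hat\theta-\theta,Z\rangle=\mathbb E\Big\langle\hat\theta-\theta,\sum_kA_k-\theta\Big\rangle,$$

where the second equality comes from conditioning on $(\tau,\theta)$.

The clients' variables are independent given $\theta$, and hence given $(\tau,\theta)$. Thus $\mathbb E\langle A_k,A_l\rangle=\mathbb E\langle I_k\xi_k,I_l\xi_l\rangle=0$ for $k\ne l$. Also $\mathbb E\langle A_k,\theta\rangle=0$. Cauchy–Schwarz now gives (B.4).

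**Step 4: the information from one client.** We prove that

$$\mathbb E\|A_k\|^2\lesssim\frac d\Delta\,\lambda W_k+\frac nK. \tag{B.5}$$

If $x_k=0$, then $A_k=0$. Otherwise drop the index $k$. By $L^2$ martingale convergence along finite partitions of the transcript space, it suffices to prove (B.5) with $\tau$ replaced by a finite-valued function of the transcript.

Fix $\theta$. Let $Q_v(\tau)$ be the probability of $\tau$ when this client holds $v$, and write $Q_\circ=Q_{xe_1}$. Terms $0/0$ below are read as zero.

Join $xe_1$ radially to $b_je_1$, and then along a segment to $v_j(\xi)$. All points of this segment have norm at least $b_j$, so it takes at most $\lceil\|\theta+\xi\|/(\eta\sqrt n)\rceil$ adjacent steps. By (B.1), the whole chain satisfies

$$e^{\ell\epsilon}\le2^{\alpha j}\Gamma,\qquad \Gamma=\exp\big(\alpha_+(2+\|\theta+\xi\|/\sqrt n)\big).$$

Averaging over both $\theta$ and $\xi$, Gaussian moment bounds give $\mathbb E\Gamma\lesssim1$ and $\mathbb E[\|\xi\|^2\Gamma]\lesssim n$.

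Split $Q_{v_j(\xi)}=Q_j'+Q_j''$, where $Q_j'=\min\{Q_{v_j(\xi)},2^{\alpha j}\Gamma Q_\circ\}$. By (A.1),

$$\sum_\tau Q_j''\le2^{\alpha j}\Gamma\delta/\epsilon.$$

Put $H'=\sum_j\pi_jQ_j'$, $H''=\sum_j\pi_jQ_j''$ and $H=H'+H''$. The probability of $\tau$ given $\theta$ is $P(\tau)\ge Q_\circ/2+\mathbb E_\xi H$, and Bayes' rule gives $A=\mathbb E_\xi[\xi H]/P(\tau)$. Therefore

$$\mathbb E[\|A\|^2\mid\theta]\le4\sum_\tau\frac{\|\mathbb E_\xi[\xi H']\|^2}{Q_\circ}+2\sum_\tau\frac{\|\mathbb E_\xi[\xi H'']\|^2}{\mathbb E_\xi H''}. \tag{B.6}$$

Our choice of weights gives

$$\sum_{i\le j}\pi_i2^{\alpha i}=\lambda\sum_{i\le j}b_i\le2\lambda b_j\le1. \tag{B.7}$$

By Cauchy–Schwarz and (B.7), the second sum in (B.6) is at most

$$\sum_\tau\mathbb E_\xi[\|\xi\|^2H'']\le(\delta/\epsilon)\,\mathbb E_\xi[\|\xi\|^2\Gamma].$$

By (B.1), its mean over $\theta$ is $\lesssim n/K$.

For the first sum, note that $\sum_\tau Q_i'Q_j'/Q_\circ\le2^{\alpha i}\Gamma$. With (B.7), this gives

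$$\sum_\tau\frac{H'^2}{Q_\circ}\le2\Gamma\sum_j\pi_j\sum_{i\le j}\pi_i2^{\alpha i}\le4\lambda\Gamma W_k. \tag{B.8}$$

The constant function and the coordinates of $\xi$ are orthonormal. Bessel's inequality therefore gives

$$\|\mathbb E_\xi[\xi H']\|^2\le\operatorname{Var}_\xi H'\le\mathbb E_\xi H'^2.$$

Together with (B.8), this proves (B.5) when $\Delta=d$.

Now suppose $\delta=0$, so that $H'=H$. Fix $\tau$ with $Q_\circ(\tau)>0$, and put $\omega=\epsilon/(\eta\sqrt n)$. By (A.1), $H$ is positive. Chaining along the segment from $v_j(\xi)$ to $v_j(\xi')$, for each $j$, gives

$$|\ln H(\xi)-\ln H(\xi')|\le\epsilon+\omega\|\xi-\xi'\|.$$

The function $g(\xi)=\inf_{\xi'}\{\ln H(\xi')+\omega\|\xi-\xi'\|\}$ is $\omega$-Lipschitz and satisfies $\ln H-\epsilon\le g\le\ln H$. In particular, $0\le H-e^g\le\epsilon H$.

The Gaussian Poincaré inequality [19] states that $\operatorname{Var}\phi(\xi)\le\mathbb E\|\nabla\phi(\xi)\|^2$ for locally Lipschitz, square-integrable $\phi$. Applying it to $e^g$, we obtain

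$$\operatorname{Var}_\xi H\le2\mathbb E_\xi(H-e^g)^2+2\operatorname{Var}_\xi e^g\le2(\epsilon^2+\omega^2)\,\mathbb E_\xi H^2.$$

Finally, $\epsilon^2+\omega^2\lesssim\eta^2+1/d=d/D$. Together with Bessel's inequality and (B.8), this proves (B.5) when $\Delta=D$.

**Step 5: conclusion.** By (3), $K\lambda W\asymp Kp^2/V(p)\le\Delta$. Summing (B.5) gives $\sum_k\mathbb E\|A_k\|^2\lesssim n$. Then (B.4) gives $\mathbb E\|\hat\theta-\theta\|^2\gtrsim n$.

The last $n$ coordinates of $\mathbb E[\bar v\mid\theta]$ equal $W\theta/\sqrt n$. Take $\hat\theta$ to be $\sqrt n/W$ times the last $n$ coordinates of $\hat v$. It is square-integrable because $R<\infty$.

The inputs are independent given $\theta$, so $\mathbb E\|\bar v-\mathbb E[\bar v\mid\theta]\|^2\le\mathbb Es_2^2/K\le\mathbb Es_q^2/K$. Using (B.2) and (B.3), we conclude that

$$p^2\asymp W^2\lesssim\mathbb E\|\hat v-\mathbb E[\bar v\mid\theta]\|^2\le2(R+1/K)\,\mathbb Es_q^2\lesssim R\,p^{2/q}.\qquad∎$$

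## Appendix C. Proof of Theorem 3

**Privacy.** The zero vector is adjacent only to itself. Let $v=ru$ and $v'=r'u'$ be adjacent and nonzero, with $u,u'$ unit vectors. Then $|\ln r-\ln r'|\le\ln(1+\eta)\le\eta\le1$. The identity $\|v-v'\|^2=(r-r')^2+rr'\|u-u'\|^2$ gives $\|u-u'\|\le\eta$.

On input $v$, the pair $(\ln(N_k/\gamma_k),Y_k)$ has density

$$f_k(t-\ln r)\,\big[1+\psi(t-\ln r)\,h(\langle y,u\rangle)\big]$$

with respect to $dt\,d\sigma(y)$. If $\psi$ vanishes for both inputs, the density ratio is at most $e^{\alpha_k\ln(1+\eta)}=e^{\epsilon_k}$.

Otherwise both arguments of $f_k$ lie in $[-2,2]$, where $f_k$ is constant. The two brackets are at least $1/2$. The values of $\psi$ differ by at most $\eta$ and those of $h$ by at most $3a\eta$, so the brackets differ by at most $5a\eta$. The ratio is then at most $1+10a\eta\le e^{2\alpha_k\eta/3}\le e^{\epsilon_k}$. The clients act independently and the server only post-processes, so the protocol is private.

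**A tail bound.** Let $\zeta_k$ be independent centered vectors with $\|\zeta_k\|\le U$ and $\sum_k\mathbb E\|\zeta_k\|^2\le\rho U^2$. Then for every integer $j\ge1$,

$$\mathbb P\Big(\Big\|\sum_k\zeta_k\Big\|>2jU\Big)\le\rho^j. \tag{C.1}$$

To see this, divide the partial sums into stages. A stage is completed when its displacement first exceeds $U$. A completed stage moves at most $2U$, and an incomplete one at most $U$. The event therefore requires $j$ completed stages. Given the past, each stage is completed with probability at most $\rho$, by Kolmogorov's maximal inequality.

**Basic estimates.** If $K<D$, then $p(D)=1$, and the zero estimate has $R\le1$. Assume $K\ge D$ and write $p=p(D)$. Then $p^2=(D/K)V(p)$, and so $p\ge D/K$.

For $y\sim\sigma$ we have $\mathbb Ey_1^2=1/d$ and $\mathbb Ey_1^4\le3/d^2$. Hölder's inequality gives $\mathbb E|y_1|\ge(3d)^{-1/2}$. Hence $m\ge a(1/d+\eta/\sqrt{3d})$ and $m^{-2}\lesssim D$.

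Fix a nonzero input. Put $B=s_qp^{-1/q}$ and $x_k=\|v_k\|/B$, so that $\frac1K\sum_kx_k^q=p$. We have $\gamma_k\asymp1$ and $\mathbb P(S_k>s)\le e^{-\alpha_k(s-2)}$. Therefore

$$\mathbb P(N_k>tB)\lesssim\min\{1,x_k/t\}^{\alpha_k}\qquad(t>0). \tag{C.2}$$

By rotational symmetry, $\mathbb E[Y_k\mid S_k]=m\psi(S_k)u_k$. Thus

$$\mathbb EG(b)=\frac1K\sum_{k:\,v_k\ne0}u_k\,\mathbb E\big[\psi(S_k)\mathbf 1\{N_k>b\}\big].$$

The definition of $\gamma_k$ gives $\mathbb E[\psi(S_k)N_k]=r_k$. Also, the $k$th term vanishes unless $e\gamma_kr_k>b$. Tonelli's theorem and Markov's inequality now give

$$\int_0^\infty\mathbb EG(b)\,db=\bar v,\qquad \|\mathbb EG(tB)\|\lesssim p\,t^{-q}. \tag{C.3}$$

**The error.** Let $\tilde G(b)=G(b)\mathbf 1\{\|G(b)\|>C_0p\}$. By (C.3),

$$\hat v-\bar v=\int_0^B(G-\mathbb EG)+\int_0^B(\tilde G-G)-\int_B^\infty\mathbb EG+\int_B^\infty\tilde G. \tag{C.4}$$

We show that each term has $L^2$ norm $\lesssim pB$.

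The first term is the centered version of $(mK)^{-1}\sum_kY_k\min\{N_k,B\}$. By independence, (C.2) and (2), its second moment is

$$\lesssim\frac{DB^2}{K^2}\sum_k\Phi_{\alpha_k}(x_k)\le\frac DKB^2V(p)=p^2B^2.$$

The second term has norm at most $C_0pB$. The third has norm $\lesssim pB$ by (C.3).

For the fourth, let $\kappa=\min\{\alpha_-,1\}$ and $t\ge1$. For every $x\ge0$,

$$\min\{1,x/t\}^{\alpha_k}\le t^{-\kappa}\big(\Phi_{\alpha_k}(x)+x^q\big).$$

For $x\le1$ this follows from $\Phi_\alpha(x)\ge x^\alpha$. For $x>1$, the left side is at most $(x/t)^\kappa\le t^{-\kappa}x^q$. Consequently,

$$\mathbb E\|G(tB)-\mathbb EG(tB)\|^2\lesssim\frac DK\,t^{-\kappa}\big(V(p)+p\big)\le2p^2t^{-\kappa}.$$

Each centered summand of $G(tB)$ has norm at most $2/(mK)\lesssim\sqrt D/K\le p$. We can therefore choose a constant $C_1$, independent of $C_0$, such that $U=C_1p$ has the following properties for all $t\ge1$:

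- each centered summand has norm at most $U$;
- $\|\mathbb EG(tB)\|\le U$;
- the total variance is at most $U^2t^{-\kappa}/2$.

By (C.1), $\mathbb P(\|G(tB)\|>(2j+1)U)\le2^{-j}t^{-\kappa j}$. Set $j_0=\lceil4/\kappa\rceil$ and $C_0=(2j_0+1)C_1$. Then

$$\mathbb E\|\tilde G(tB)\|^2\le\sum_{j\ge j_0}(2j+3)^2U^2\,2^{-j}t^{-4}\lesssim p^2t^{-4}.$$

By Minkowski's inequality, the fourth term of (C.4) has $L^2$ norm $\lesssim pB\int_1^\infty t^{-2}dt=pB$.

We conclude that $\mathbb E\|\hat v-\bar v\|^2\lesssim p^2B^2=p^{2-2/q}s_q^2$. ∎

## Appendix D. Proofs of the corollaries

**Corollary 1.** By concavity, $V(p)=\Phi_\alpha(p^{1/q})$. Put $x=p(D)^{1/q}$ and $\nu=D/K$. Equation (3) becomes $x^{2q}=\nu\Phi_\alpha(x)$, so

$$R_0^*\asymp x^{2q-2}=\nu\,\Phi_\alpha(x)/x^2. \tag{D.1}$$

For $\alpha\ne2$, the claim follows from $\Phi_\alpha(x)\asymp x^{\min\{\alpha,2\}}$ on $[0,1]$. For $\alpha=2$, we have $1\le\Phi_2(x)/x^2\le2/x$. Thus $\nu\le x^{2q-2}$ and $x^{2q-1}\le2\nu$, which give $1+2\ln(1/x)\asymp\ln(e/\nu)$. ∎

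**Corollary 2.** Take $q=2$. Averaging gives $R_0^*\le c^2/K$ for every $K$. By (D.1), $c^2\gtrsim D\Phi_\alpha(x)/x^2$. As $K\to\infty$ we have $x\to0$. The ratio $\Phi_\alpha(x)/x^2$ then tends to infinity if $\alpha\le2$, and to $\alpha/(\alpha-2)$ otherwise.

Conversely, let $\alpha>2$. The randomizer $N_kY_k/m$ is private and unbiased by Appendix C. Integrating (C.2) bounds its second moment by a constant times $D\|v_k\|^2\alpha/(\alpha-2)$. ∎

**Corollary 3.** The case $K_1=0$ is Corollary 1, so let $\rho=K_1/K>0$. For $p\le1$,

$$V(p)\asymp p+\rho\min\{1,p/\rho\}^{\alpha/2}.$$

The upper bound follows from concavity within each group. For the lower bound, use $V(p)\ge p$, and also take $x_k^2=p/\rho$ in the first group and $x_k=0$ in the second.

Write $p(D)=\rho y$. Equation (3) becomes

$$y\asymp\frac D{K_1}\Big(1+y^{-1}\min\{1,y\}^{\alpha/2}\Big)\asymp\frac D{K_1}\max\{1,y^{\alpha/2-1}\}.$$

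Hence $y\asymp\max\{D/K_1,(D/K_1)^{2/(4-\alpha)}\}$. Multiplying by $\rho$ gives the claim. ∎

**Corollary 4.** In (i), $F(\hat w)-F^*=\frac12\|\hat w-\bar v\|^2$ and $F(0)=s_2^2/2$, so Theorem 2 applies.

In (ii), smoothness gives

$$F(w-\hat v/L)\le F(w)-\frac{\|\nabla F(w)\|^2-\|\hat v-\nabla F(w)\|^2}{2L}.$$

When $\beta^2p(D)$ is small enough, Theorem 3 gives $\mathbb E\|\hat v-\nabla F(w)\|^2\le\frac12\|\nabla F(w)\|^2$. Apply $\|\nabla F\|^2\ge2\mu(F-F^*)$ and iterate. The condition on $K$ follows from Corollary 1. ∎
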